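\documentclass[preprint,authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{hyperref}
\journal{}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{deff}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\re}[1]{\mathrm{Re}\left\{#1\right\}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Stability Theorem for Discrete-Time Hypercomplex-Valued Hopfield Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the stability theorem of de Castro and Valle for Hopfield-type networks on real-part associative hypercomplex number systems. The proof has two displayed formulas and no lemmas: the weights define a symmetric bilinear form on network states, and the change in energy is obtained by expanding a square. It covers all the number systems, activation functions, compact state sets, and weights of the original theorem. As in the original proof, the conclusion is that the energy is bounded and falls at every change of state, so that a multistate network comes to rest in finite time. The original statement calls the sequence of states convergent even when the state set is infinite. A network of six neurons on the unit circle shows that this is false in the topological sense. For neurons on a sphere, we recover that stronger conclusion under additional hypotheses.
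\end{abstract}

\begin{keyword}
Hopfield neural network \sep hypercomplex numbers \sep energy function \sep asynchronous dynamics.
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A Hopfield neural network recalls a stored pattern by updating its neurons, one at a time, until none of them changes \citep{hopfield82}. Its use as a memory therefore rests on a stability theorem. In a \emph{hypercomplex-valued Hopfield-type neural network} (HHNN), the states and the weights belong to a real algebra, such as the complex numbers, the quaternions, or the octonions. The product need not be commutative or associative, and stability was first studied one algebra at a time.

\subsection{A Short Literature Review on the Stability of HHNNs}

For real symmetric weights, the energy argument of \citet{hopfield82} was developed by \citet{goles85} and \citet{bruck88}. Complex multistate neurons were considered by \citet{jankowski96}, and unit quaternions by \citet{valle18}. A single theorem for all real-part associative hypercomplex number systems was given by \citet[Theorem~1]{castro20}. Their proof splits the energy into four groups of terms, both before and after an update. It then subtracts, reindexes, restores the self-connection to the activation potential, and completes a square. We know of no other proof in this generality. \citet{lobo20} quote the theorem and prove an analogue for correlation networks by a convexity inequality.

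When the states form a continuum, convergence of the energy and convergence of the states are different questions. \citet{koiran94} treats the second for real-valued networks, and \citet{powell73} showed that exact coordinate descent may fail to converge. \citet{won18} exhibit a cycle of block ascent on Stiefel manifolds, caused by ties between maximizers, and restore convergence with a proximal term. For coordinate descent on spheres, \citet{wang17} either use a step size or assume that the potentials stay away from zero.

\subsection{Contributions and Organization of the Paper}

Our main contribution is a shorter proof of the theorem of de Castro and Valle. We keep their energy, but write it as $E(\vx)=-\frac12Q(\vx,\vx)$ for a real bilinear form $Q$ on whole network states. The hypercomplex axioms are needed only to see that $Q$ is symmetric. After that,
\[
E(\vx)-E(\vx+\vd)=Q(\vd,\vx)+\tfrac12Q(\vd,\vd).
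\]
The hypothesis on the activation function makes the first term positive, and the hypothesis on the self-connections makes the second non-negative. The splitting, the reindexing, and the completion of the square all disappear. Expanding a quadratic form in the increment is the classical device for real symmetric matrices \citep{goles85,bruck88}; see also \citet{boumal16} for complex phases. Our observation is that it applies unchanged here, even when the product is non-associative and the underlying form is indefinite.

We also determine how the word ``convergent'' in the original theorem has to be read. De Castro and Valle establish it through a criterion: the energy is bounded and strictly decreases whenever the state changes. We prove this criterion in full generality. For a finite state set, it implies that the states converge. For an infinite compact state set, we do not prove convergence of the states in general, because it is false. Unlike the cycle of \citet{won18}, our counterexample has no ties.

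Section~\ref{sec:numbers} contains the algebraic definitions, and Section~\ref{sec:HHNN} states the theorem. Section~\ref{sec:examples} examines its limits, and Section~\ref{sec:concluding} concludes. The whole proof of the theorem is Appendix~A, which uses only the definitions. Appendix~B proves a separate supplement on spheres.

\section{Hypercomplex Numbers}\label{sec:numbers}

A \emph{hypercomplex number system} $\HH$ is a real vector space with a basis $1,\ii_1,\ldots,\ii_n$ and a bilinear product whose identity element is $1$. It carries the topology of $\mathbb{R}^{n+1}$. The \emph{real part} $\re{p}$ of $p\in\HH$ is its coefficient of $1$. The definitions below are those of \citet{castro20}.

\begin{deff}[Reverse-involution]
A reverse-involution is a real-linear map $\tau:\HH\to\HH$ with $\tau(\tau(p))=p$ and $\tau(pq)=\tau(q)\tau(p)$ for all $p,q\in\HH$.
\end{deff}

The framework of de Castro and Valle is built on the \emph{symmetric} bilinear form
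\begin{equation}\label{eq:B}
\cB(p,q)=\re{\tau(p)q}.
\end{equation}

\begin{rmk}\label{rmk:symmetry}
If $\tau$ preserves real parts, then applying $\tau$ to $\tau(p)q$ shows that $\cB$ is symmetric. This is the case for all the usual conjugations. De Castro and Valle take it to hold for every reverse-involution, and their definitions refer to $\cB$ as symmetric. We keep the symmetry of $\cB$ as part of the setting. Example~\ref{ex:symmetry} shows that it is not automatic and that the theorem fails without it.
\end{rmk}

\subsection{Real-Part Associative Hypercomplex Number Systems}

\begin{deff}[Real-part associativity]
A system $\HH$ with a reverse-involution is \emph{real-part associative} if
\begin{equation}\label{eq:assoc}
\re{(pq)r}=\re{p(qr)}\qquad\text{for all }p,q,r\in\HH.
\end{equation}
It is \emph{positive semi-definite} if, in addition, $\cB(p,p)\ge0$ for all $p\in\HH$.
\end{deff}

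\section{Hypercomplex Hopfield Neural Networks}\label{sec:HHNN}

Fix a real-part associative system $\HH$, subsets $\cD,\cS\subseteq\HH$, an activation function $f:\cD\to\cS$, and weights $w_{ij}\in\HH$ for $1\le i,j\le N$. In a network state $\vx\in\cS^N$, the \emph{activation potential} of neuron $i$ is $v_i=\sum_{j}w_{ij}x_j$. In the \emph{asynchronous} mode, one neuron $i$ is selected at each time $t=0,1,2,\ldots$ and is assigned the value
\begin{equation}\label{eq:update}
x_i(t+1)=\begin{cases}f(v_i(t)),& v_i(t)\in\cD,\\ x_i(t),& v_i(t)\notin\cD.\end{cases}
\end{equation}
The other neurons keep their values. The order of selection is arbitrary. A state is \emph{stationary} if no selection changes it.

\begin{deff}[$\cB$-projection function]
The function $f$ is a $\cB$-projection function if
\begin{equation}\label{eq:proj}
\cB(f(q),q)>\cB(s,q)\qquad\text{for all }q\in\cD\text{ and }s\in\cS\setminus\{f(q)\}.
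\end{equation}
\end{deff}

\subsection{Stability Analysis of HHNNs}

The \emph{energy} of a state is
\begin{equation}\label{eq:energy}
E(\vx)=-\frac12\sum_{i,j=1}^N\cB(x_i,w_{ij}x_j).
\end{equation}
The next theorem has the hypotheses of Theorem~1 of \citet{castro20}. It is proved in Appendix~A.

\begin{thm}\label{thm:main}
Let $\cS$ be compact and let $f:\cD\to\cS$ be a $\cB$-projection function. Suppose that $w_{ij}=\tau(w_{ji})$ for all $i,j$, and that either
\begin{itemize}
\item[(a)] every $w_{ii}$ is zero, or
\item[(b)] every $w_{ii}$ is a non-negative real number and $\HH$ is positive semi-definite.
\end{itemize}
Then $E$ is bounded on $\cS^N$, and every asynchronous trajectory satisfies
\[
E(\vx(t+1))<E(\vx(t))\qquad\text{whenever }\vx(t+1)\ne\vx(t).
\]
Consequently, the energies converge and the network never returns to a state it has left. If $f$ takes finitely many values, in particular if $\cS$ is finite, then $\vx(t)$ is eventually constant. Its final value is stationary if every neuron is selected infinitely often.
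\end{thm}

\section{Examples}\label{sec:examples}

Theorem~\ref{thm:main} gives convergence in finite time for every bipolar, multistate, or split-sign model whose activation function satisfies \eqref{eq:proj}. The remaining family considered by \citet{castro20} has a sphere as its state set. We discuss it first and then return to the symmetry of $\cB$.

\subsection{Continuous-Valued Hopfield Neural Networks}\label{sec:sphere}

Suppose that $\cB$ is positive definite, as it is on a Cayley--Dickson algebra with the natural conjugation. Put $|p|=\sqrt{\cB(p,p)}$, let $\cS$ be the unit sphere, and define $\sigma(p)=p/|p|$ for $p\ne0$. By the Cauchy--Schwarz inequality, $\sigma$ is a $\cB$-projection function, and so is each of its restrictions.

\begin{exmp}[The states need not converge]\label{ex:circle}
Take $\HH=\mathbb{C}$ with complex conjugation, $f=\sigma$, and
\[
(w_{ij})=\left[\begin{array}{rrrrrr}
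0&0&1&0&1&2\\
0&0&0&1&1&2\\
1&0&0&0&-1&2\\
0&1&0&0&-1&2\\
1&1&-1&-1&0&0\\
2&2&2&2&0&0
\end{array}\right].
\]
The matrix is real and symmetric, and both (a) and (b) hold. For $0<\alpha,\beta\le\pi/2$ and $s=\pm1$, write
\[
[\alpha,\beta,s]=(e^{\ii\alpha},e^{-\ii\alpha},e^{\ii\beta},e^{-\ii\beta},s,1).
\]
In this state, the potentials are
\begin{align*}
v_1&=\bar v_2=e^{\ii\beta}+2+s, & v_5&=2(\cos\alpha-\cos\beta),\\
v_3&=\bar v_4=e^{\ii\alpha}+2-s, & v_6&=4(\cos\alpha+\cos\beta).
\end{align*}
Note that $w_{12}=w_{34}=0$ and that $\sigma(1+e^{\ii\phi})=e^{\ii\phi/2}$ for $|\phi|<\pi$. Hence, for $0<\theta\le\pi/4$, selecting the neurons written above the arrows gives
\begin{equation}\label{eq:orbit}
\begin{aligned}
{[2\theta,\theta,-1]}
&\xrightarrow{\,1,2\,}[\theta/2,\theta,-1]
\xrightarrow{\,5\,}[\theta/2,\theta,+1]\\
&\xrightarrow{\,3,4\,}[\theta/2,\theta/4,+1]
\xrightarrow{\,5,6\,}[\theta/2,\theta/4,-1].
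\end{aligned}
\end{equation}
The last state is the first one with $\theta$ replaced by $\theta/4$. Thus, under the periodic order $1,2,5,3,4,5,6$, neuron $5$ switches between $-1$ and $+1$ forever, and $\vx(t)$ has no limit.

Requiring the cyclic order $1,2,\ldots,6$ does not repair the general statement. Restrict $\sigma$ to $\cD=\{z:0<|z|<2\}$. Every potential that causes a change in \eqref{eq:orbit} belongs to $\cD$, whereas $3+e^{\ii\phi}$ never does. So neurons $3,4$ are idle when $s=-1$, neurons $1,2$ are idle when $s=+1$, and neuron $6$ stays at $1$. Two cyclic sweeps therefore produce exactly the changes in \eqref{eq:orbit}.
\end{exmp}

In this example, $w_{55}=0$ and $v_5(t)\to0$. For the unrestricted function $\sigma$, and with bounded gaps between the selections of each neuron, a degeneracy of this kind is the only obstruction.

\begin{prop}\label{prop:sphere}
Let $\cB$ be positive definite, let $\cS$ be the unit sphere, let $f=\sigma$ on $\HH\setminus\{0\}$, and let the weights be as in Theorem~\ref{thm:main}. Suppose that there are an integer $T\ge1$ and a number $c>0$ such that
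\begin{itemize}
\item[(i)] every neuron is selected at least once in any $T$ consecutive steps, and
\item[(ii)] $|v_i(t)|+w_{ii}\ge c$ whenever neuron $i$ changes at time $t$.
\end{itemize}
Then $\vx(t)$ converges to a stationary state.
\end{prop}

Condition (ii) is automatic when all the $w_{ii}$ are positive. The proof, in Appendix~B, is the standard argument based on the \L ojasiewicz inequality \citep{absil05}, and closely related results are due to \citet{wang17} and \citet{won18}. The proposition goes beyond what the proof of de Castro and Valle establishes, and Theorem~\ref{thm:main} does not depend on it.

\subsection{A Network with a Non-Symmetric Bilinear Form}

\begin{exmp}[The symmetry of $\cB$ is needed]\label{ex:symmetry}
Regard $\mathbb{C}$ as a hypercomplex number system with the basis $1$, $\ii_1=1+\ii$, and let $\tau$ be complex conjugation. In this basis, $\re{a+b\ii}=a-b$. The product is associative, $\tau$ is a reverse-involution, and $\cB(p,p)=\bar pp\ge0$. However,
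\[
\cB(e^{\ii\alpha},e^{\ii\beta})=\sqrt2\,\cos(\beta-\alpha+\pi/4)
\]
is not symmetric. Let $\cD=\cS$ be the set of eighth roots of unity. By the last formula, $f(q)=e^{\ii\pi/4}q$ satisfies \eqref{eq:proj}. Take $N=2$, $w_{12}=w_{21}=1$, and $w_{11}=w_{22}=0$, and select the two neurons alternately. Each newly assigned value is $e^{\ii\pi/4}$ times the previous one, so the network never comes to rest.
\end{exmp}

\section{Concluding Remarks}\label{sec:concluding}

The stability theorem for HHNNs follows from the symmetry of one real bilinear form and the expansion of one square. For finite state sets, this settles the convergence of the states. For infinite compact state sets, the energy converges but the states may oscillate, even on the unit circle. We have not determined whether such oscillation can occur when the unrestricted function $\sigma$ is combined with the cyclic order $1,\ldots,N$.

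\section*{Appendix A -- Proof of Theorem \ref{thm:main}}

For $\vx,\vy\in\HH^N$, put $Q(\vx,\vy)=\sum_{i,j}\cB(x_i,w_{ij}y_j)$, so that $E(\vx)=-\frac12Q(\vx,\vx)$. The real bilinear form $Q$ is symmetric. Indeed, using in turn the symmetry of $\cB$, the equality $\tau(w_{ij}y_j)=\tau(y_j)w_{ji}$, and \eqref{eq:assoc},
\[
\cB(x_i,w_{ij}y_j)=\cB(w_{ij}y_j,x_i)=\re{(\tau(y_j)w_{ji})x_i}=\cB(y_j,w_{ji}x_i).
\]
Suppose that selecting neuron $i$ changes $\vx$ into $\vx+\vd\ne\vx$. The only non-zero entry of $\vd$ is $d_i=f(v_i)-x_i$, and so
\begin{equation}\label{eq:drop}
E(\vx)-E(\vx+\vd)=Q(\vd,\vx)+\tfrac12Q(\vd,\vd)=\cB(d_i,v_i)+\tfrac12w_{ii}\,\cB(d_i,d_i).
\end{equation}
The first term on the right is positive by \eqref{eq:proj}, and the second is non-negative by (a) or (b). Thus the energy strictly decreases.

The polynomial $E$ is bounded on the compact set $\cS^N$, so the energies converge. Strict decrease forbids a return to a state that has been left. If $f(\cD)$ is finite, each $x_i(t)$ lies in the finite set $f(\cD)\cup\{x_i(0)\}$, so only finitely many changes occur. If every neuron is selected after the last change, the final state is stationary. \qed

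\section*{Appendix B -- Proof of Proposition \ref{prop:sphere}}

Give $\HH^N$ the norm $\|\vx\|=(\sum_i|x_i|^2)^{1/2}$. Let $E^*=\lim_tE(\vx(t))$ and put
\[
e_k=E(\vx(kT))-E^*,\qquad \ell_k=\sum_{s=kT}^{(k+1)T-1}\|\vx(s+1)-\vx(s)\|.
\]
We show that $\sum_k\ell_k<\infty$. If some $e_k$ is zero, the trajectory is constant from time $kT$ on by Theorem~\ref{thm:main}. So we may assume that every $e_k$ is positive.

If neuron $i$ is selected at time $s$, then
\begin{equation}\label{eq:aligned}
v_i(s)=|v_i(s)|\,x_i(s+1),
\end{equation}
also when $v_i(s)=0$. Since the old and new values of the neuron are unit vectors, $\cB(d_i,v_i)=\frac12|v_i||d_i|^2$ in \eqref{eq:drop}. By (ii), each step lowers the energy by at least $\frac c2\|\vd\|^2$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:decrease}
e_k-e_{k+1}\ge\frac{c}{2T}\,\ell_k^2.
\end{equation}

Let $\nabla E$ be the gradient of $E$ on the compact analytic manifold $\cS^N$. The derivative of $E$ at $\vx$ in a direction $\vd$ is $-Q(\vd,\vx)=-\sum_i\cB(d_i,v_i)$. Hence the norm of the $i$th component of $\nabla E(\vx)$ is the distance from $v_i$ to the line $\mathbb{R}x_i$. For $t=kT$, use (i) to choose a time $s\in[t,t+T)$ at which $i$ is selected. By \eqref{eq:aligned}, this distance at time $t$ is at most
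\[
\big|v_i(t)-|v_i(s)|\,x_i(t)\big|\le|v_i(t)-v_i(s)|+|v_i(s)|\,|x_i(s+1)-x_i(t)|.
\]
The potentials are bounded and depend linearly on the state. Therefore $\|\nabla E(\vx(kT))\|\le C\ell_k$ for a constant $C>0$ independent of $k$.

The inequality of \citet{lojasiewicz65} states that if $g$ is real analytic near $a\in\mathbb{R}^m$, then there are $\gamma\in(0,1)$ and $L>0$ such that $|g(z)-g(a)|^{1-\gamma}\le L\|\nabla g(z)\|$ near $a$. Apply it in analytic charts of $\cS^N$, and cover the compact level set $\{E=E^*\}$ by finitely many of the resulting neighborhoods. By compactness, their union contains $\vx(kT)$ for all large $k$. Taking the smallest $\gamma$ and a large enough $L$, we obtain $e_k^{1-\gamma}\le LC\ell_k$ for all large $k$. Concavity of $u\mapsto u^\gamma$ and \eqref{eq:decrease} now yield
\[
e_k^\gamma-e_{k+1}^\gamma\ge\gamma\,e_k^{\gamma-1}(e_k-e_{k+1})\ge\frac{\gamma c}{2TLC}\,\ell_k.
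\]
The left side telescopes, so $\sum_k\ell_k<\infty$.

It follows that $\vx(t)$ converges to some $\vx^*\in\cS^N$. Passing to the limit in \eqref{eq:aligned}, the potentials at $\vx^*$ satisfy $v_i^*=|v_i^*|x_i^*$ for every $i$. Hence either $v_i^*=0$ or $\sigma(v_i^*)=x_i^*$, and $\vx^*$ is stationary. \qed

\end{document}
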